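# A SHORT PROOF OF QUADRATIC CONVERGENCE FOR HAGER'S DERIVATIVE-BASED BRACKETING SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given that Hager's Cubic Algorithm, with error tolerance zero, converges quadratically in the root sense whenever its iterates approach a local minimizer with positive second derivative. The third derivative is assumed to be Lipschitz continuous near the minimizer, whereas the original theorem assumes four continuous derivatives.

## 1. INTRODUCTION

This paper gives a simpler proof of the main theorem of Hager [1]. His Cubic Algorithm minimizes a function $f$ of one variable by Hermite cubic interpolation inside a bracket, and it bisects the bracket whenever one of three tests fails. Take the error tolerance to be zero, and suppose that the iterates $a_k$ approach a local minimizer $\alpha$ with $f''(\alpha)>0$. Theorem 2 of [1] asserts that if $f$ is $C^4$ near $\alpha$, then for some $q$ and some $r>1$,

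$$|a_k-\alpha|\le q/r^{2^k}\quad\text{for all }k. \tag{1}$$

We prove (1) for the same algorithm under the weaker assumption that $f'''$ is Lipschitz continuous near $\alpha$.

There are two simplifications. First, we estimate the derivative of the interpolant at $\alpha$, instead of estimating the derivative of $f$ at the new iterate. A single bound from Rolle's theorem then shows that the interpolant has a minimizer, that the step contracts the error, and how fast it does so. No formula for the minimizer is needed. Second, we verify directly that every sufficiently late cubic iteration passes all three tests. This replaces the separate inductions made in [1] for finitely and infinitely many bisections.

The proof consists of Lemmas 1–3 and the argument for Theorem 2, and it uses only elementary calculus. We also reprove the companion result of [1]: if the algorithm does not stop and $f$ is $C^3$ near the limit $\alpha$, then $f'(\alpha)=0$ and $f''(\alpha)\ge0$. The application to conjugate gradients in [1] is not considered.

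We close the introduction with some earlier work. The proof in [1] is the only one we know for this safeguarded algorithm. For the cubic iteration without safeguards, Tamir [2] obtained the error recurrence (8) below with five continuous derivatives, and Hager reduced the number to four. Bjørstad and Nocedal [3], Barzilai and Ben-Tal [4], and Kirjner Neto and Polak [5] study other interpolation methods for univariate minimization. The Rolle argument in Lemma 1 is classical; see [6], or [7, Fact 1] for a $C^4$ version. Evaluating an interpolation error at the solution is customary for inverse interpolation. Wang, Chen and Xia [8] do this under Hölder assumptions for a safeguarded root finder. From [1] we keep the overall plan of showing that the safeguards become inactive, along with several devices credited where they occur.

## 2. THE BRACKETS

We write $[a,b]$ for the closed interval joining $a$ and $b$, in either order. Let $f$ be differentiable on $[a_0,b_0]$, and let $(a_0,b_0)$ be a *bracket*, that is, a pair $(a,b)$ with

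$$f'(a)(b-a)\le 0\le f(b)-f(a). \tag{2}$$

Given a bracket $(a,b)=(a_k,b_k)$ and a trial point $c=c_k\in[a,b]$, put $s=f'(c)(a-c)$. Grouped by outcome, the rules of [1] for the next pair $(a_{k+1},b_{k+1})$ are as follows.

(U1) Take $(a,c)$ if $f(c)>f(a)$, or if $f(c)=f(a)$, $s\ge0$ and $f'(a)(b-a)<0$.

(U2) Take $(c,a)$ if $f(c)<f(a)$ and $s\le0$, or if $f(c)=f(a)$ and $s<0$.

(U3) Take $(c,b)$ in the remaining cases, where necessarily $f(c)\le f(a)$ and $s\ge0$.

The new pair is again a bracket. For (U1), this holds because $c-a$ is a nonnegative multiple of $b-a$. For (U2) it is immediate. For (U3), either $c=a$ and nothing changes, or $b-c$ is a nonpositive multiple of $a-c$. The intervals are nested, and

$$a_{k+1}\in\{a_k,c_k\},\qquad f(a_{k+1})=\min\{f(a_k),f(c_k)\}. \tag{3}$$

## 3. CUBIC INTERPOLANTS

Given *nodes* $x$ and $y$, let $p$ be the polynomial of degree at most three that matches $f$ and $f'$ at both nodes. When $x=y$, we use the limiting interpolant, the cubic Taylor polynomial. If $p$ has a strict local minimizer, this point is unique and is denoted by $\operatorname{cubic}(x,y)$.

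The conventions of [1] for the other cases play no part in the proof of (1). If $p$ is linear, then $\operatorname{cubic}(x,y)=x$. If $p$ has degree three and no local minimizer, then the prescription in [1] amounts to

$$\operatorname{cubic}(x,y)=z-2f'(z)/p''(z), \tag{4}$$

where $z$ is a node with $p''(z)\ne0$; we allow either choice. The algorithm never asks for the minimizer of a concave quadratic, because of (2) and test (T2) below.

For a compact interval $J$, let $|J|$ be its length and put $\omega(J)=\max_J f'''-\min_J f'''$.

**Lemma 1**

*If $f\in C^3(J)$ and both nodes lie in $J$, then $|f''-p''|\le |J|\,\omega(J)$ on $J$.*

*Proof.* The error $E=f-p$ has at least four zeros in $J$, counted with multiplicity. By Rolle's theorem, each of $E''$ and $E'''$ vanishes somewhere in $J$. The constant $p'''$ is therefore a value of $f'''$ on $J$, so $|E'''|\le\omega(J)$. Integrating from a zero of $E''$ gives the bound. □

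This estimate locates the minimizer of $p$.

**Lemma 2**

*Let $f$ be $C^3$ near $\alpha$, with $f'(\alpha)=0$ and $m=f''(\alpha)>0$. Put $J_h=[\alpha-h,\alpha+h]$ and $\eta(h)=4h\,\omega(J_h)/m$, so that $\eta(h)\to0$ as $h\to0$. For all sufficiently small $h>0$ and all $x,y\in J_h$,*

$$|\operatorname{cubic}(x,y)-\alpha|\le\eta(h)\min\{|x-\alpha|,|y-\alpha|\}. \tag{5}$$

*Proof.* Lemma 1 gives $|E''|\le m\eta(h)/2$ on $J_h$. Hence, for small $h$, we have $\eta(h)<1$ and $p''\ge m/2$ on $J_h$. Let $z$ be a node nearest to $\alpha$, and put $d=\eta(h)|z-\alpha|<h$. Since $f'(\alpha)=0$ and $E'(z)=0$,

$$|p'(\alpha)|=|E'(\alpha)-E'(z)|\le md/2.$$

It follows that $p'(\alpha-d)\le0\le p'(\alpha+d)$. Thus $p'$ has a zero within distance $d$ of $\alpha$. Since $p''>0$ there, this zero is $\operatorname{cubic}(x,y)$. □

The corresponding estimate in [1, Corollary 1] uses the interpolation remainder at the new iterate. That point must first be located, which is done by expanding a square root formula for the minimizer [1, Lemma 3]. Working at $\alpha$ removes this preliminary stage.

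## 4. THE ALGORITHM

We now state the Cubic Algorithm of [1] with tolerance zero. If $a_k=b_k$, the algorithm stops, and we regard the sequence $a_k$ as constant from then on. Otherwise, iteration $k$ chooses $c_k$ and applies (U1)–(U3). There are three kinds of iteration.

*Restart.* Set $l_k=|b_k-a_k|$ and $\gamma_k=\operatorname{cubic}(a_k,b_k)$.

*Continuation.* Set $l_k=l_{k-1}/2$ and $\gamma_k=\operatorname{cubic}(c_{k-1},a_{k-1})$.

*Bisection.* Set $c_k=(a_k+b_k)/2$.

The first two kinds are called *cubic iterations*. In both, $c_k$ is the point of $[a_k,b_k]$ nearest to $\gamma_k$. Observe that $a_k$ is always one of the nodes defining $\gamma_k$, by (3).

Iteration 0 is a restart, as is each iteration that follows a bisection. After a cubic iteration $k$, these tests are made in order:

(T1) $|c_k-a_k|\le l_k$.

(T2) $(f'(c_k)-f'(a_k))/(c_k-a_k)>0$, where the quotient means $f''(a_k)$ if $c_k=a_k$.

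(T3) $\operatorname{cubic}(c_k,a_k)\in[a_k,b_k]$.

Iteration $k+1$ is a continuation if all three hold, and a bisection otherwise. Our proofs are unchanged if (T3) is read with the updated interval $[a_{k+1},b_{k+1}]$.

Below, a statement about *late* iterations is one that holds for all sufficiently large $k$. The summation in the next lemma comes from the proof of Theorem 1 in [1].

**Lemma 3**

*If the algorithm does not stop, then the $a_k$, the $c_k$, and the nodes of the cubic iterations converge to a common point $\alpha$, which lies in every $[a_k,b_k]$.*

*Proof.* If there are infinitely many bisections, the nested intervals shrink to a point, and the points in question at iteration $k\ge1$ lie in $[a_{k-1},b_{k-1}]$. Otherwise, all late iterations are continuations and pass (T1), so

$$|a_{k+1}-a_k|\le|c_k-a_k|\le l_k=O(2^{-k}).$$

Then $a_k$ converges, and $c_k$ and the nodes have the same limit. The limit lies in every interval because the intervals are closed and nested. □

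## 5. CONVERGENCE

We first treat the necessary conditions at the limit. This result is not used in the proof of Theorem 2. The division into cases by the width of the bracket follows [1].

**Theorem 1**

*If the algorithm does not stop, then the $a_k$ converge to some $\alpha\in[a_0,b_0]$. If also $f$ is $C^3$ near $\alpha$, then $f'(\alpha)=0$ and $f''(\alpha)\ge0$.*

*Proof.* Lemma 3 gives the convergence. Suppose first that $|b_k-a_k|\to0$. For large $k$, Taylor's theorem and (2) give a point $\xi_k\in[a_k,b_k]$ with

$$\tfrac12f''(\xi_k)(b_k-a_k)^2=f(b_k)-f(a_k)-f'(a_k)(b_k-a_k)\ge|f'(a_k)|\,|b_k-a_k|.$$

Thus $f''(\xi_k)\ge0$ and $f'(a_k)\to0$, and both conclusions follow.

If the widths do not tend to zero, all late iterations are continuations and pass the tests. Then (T2) and the mean value theorem give $f''(\alpha)\ge0$. Suppose that $f'(\alpha)\ne0$. For large $k$ we have $c_k\ne a_k$, since otherwise (U1) would stop the algorithm. We also have $c_k\ne b_k$, since $c_k-a_k\to0$. Hence $c_k=\gamma_k$.

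By (T2) at iteration $k-1$, the interpolant $p$ defining $\gamma_k$ has $p''>0$ somewhere. So either $p'(c_k)=0$ or $c_k$ is given by (4). On a fixed small interval about $\alpha$, Lemma 1 bounds $|p''|$ by a constant $M$ independent of $k$. In both cases, therefore, some node $z_k$ satisfies

$$|f'(z_k)|=|p'(z_k)|\le M|c_k-z_k|.$$

Lemma 3 now gives $f'(\alpha)=0$, a contradiction. □

The assumption that the algorithm does not stop is tacit in Theorem 1 of [1], and it is needed when the tolerance is zero. For example, let

$$f(x)=x^2-2x-x^2(x-1)(x-2)^2,\qquad (a_0,b_0)=(0,2).$$

Then $c_0=1$ and $(a_1,b_1)=(1,2)$. The next interpolant, $-2x+2x^2-x^3$, has no critical point, and (4) gives $1$ or $0$ according as $z=0$ or $z=1$. The tests are passed and $c_1=a_1=1$, so the algorithm stops although $f'(1)=-1$.

The main theorem needs no such assumption.

**Theorem 2**

*Let the iterates $a_k$ of the Cubic Algorithm with tolerance zero converge to a local minimizer $\alpha$. If $f''(\alpha)>0$ and $f'''$ exists and is Lipschitz continuous near $\alpha$, then (1) holds. In particular, (1) holds if $f''(\alpha)>0$ and $f$ is $C^4$ near $\alpha$.*

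*Proof.* Put $e_k=|a_k-\alpha|$ and $m=f''(\alpha)$. By (3), the values $f(a_k)$ are nonincreasing with limit $f(\alpha)$. If $a_j=\alpha$ for some $j$, then $f(a_k)=f(\alpha)$ for all $k\ge j$. Since $\alpha$ is a strict local minimizer, $e_k=0$ for large $k$, and (1) is trivial. We may thus assume that every $e_k$ is positive. The algorithm then does not stop, and Lemma 3 applies.

*Late cubic iterations are accepted.* Let $B_k=\{x:|x-\alpha|\le e_k/4\}$. As in [1, Lemma 4], we compare function values through the expansion $f(x)-f(\alpha)=(m/2+o(1))(x-\alpha)^2$. For large $k$, it gives

$$f(x)<f(a_k)\le f(b_k)\quad\text{for all }x\in B_k. \tag{6}$$

The interval $B_k$ therefore contains neither $a_k$ nor $b_k$. Since it contains $\alpha\in[a_k,b_k]$, it lies inside $[a_k,b_k]$.

At a late cubic iteration, both nodes are close to $\alpha$ and one of them is $a_k$. Lemma 2 gives $\gamma_k\in B_k$, so $c_k=\gamma_k$. By (3) and (6),

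$$a_{k+1}=c_k=\gamma_k,\qquad e_{k+1}\le\tfrac14e_k,\qquad \tfrac34e_k\le|c_k-a_k|\le\tfrac54e_k. \tag{7}$$

*Late cubic iterations pass the tests.* A restart always passes (T1). A continuation follows a cubic iteration that passed (T1), so (7) at $k$ and $k-1$ gives

$$|c_k-a_k|\le\tfrac54e_k\le\tfrac5{16}e_{k-1}\le\tfrac5{12}|c_{k-1}-a_{k-1}|\le\tfrac12l_{k-1}=l_k.$$

Test (T2) holds because $f''>0$ near $\alpha$. Test (T3) holds because $c_k=a_{k+1}$, so that Lemma 2 gives

$$\operatorname{cubic}(c_k,a_k)\in B_{k+1}\subset[a_{k+1},b_{k+1}]\subset[a_k,b_k].$$

Bisections are never consecutive, so there are arbitrarily late cubic iterations. Hence every late iteration is a continuation, and $a_{k+2}=\operatorname{cubic}(a_{k+1},a_k)$ for large $k$.

*The rate.* Since $f'''$ is Lipschitz continuous, there is a $C>0$ with $\eta(h)\le Ch^2$ for small $h$. Taking $h=e_k$ in (5), we obtain for large $k$

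$$e_{k+2}\le Ce_k^2\,e_{k+1}. \tag{8}$$

Multiplying by $Ce_{k+1}$ shows that $t_k=Ce_ke_{k+1}$ satisfies $t_{k+1}\le t_k^2$. Choose $K$ so that $t_K\le1/2$ and (7) and (8) hold for $k\ge K$. Then

$$Ce_k^2\le t_{k-1}\le 2^{-2^{k-1-K}}\quad\text{for }k>K.$$

This is (1) for $k>K$, with $q=C^{-1/2}$ and $r=2^{2^{-K-2}}$. Enlarging $q$ covers the remaining indices. □

The Lipschitz condition entered only in the last step. If it is replaced by continuity of $f'''$ near $\alpha$, the same proof shows that either $a_k=\alpha$ for all large $k$, or the bisections cease and $e_{k+2}=o(e_ke_{k+1})$.

## REFERENCES

1. W. W. Hager, A derivative-based bracketing scheme for univariate minimization and the conjugate gradient method. *Computers Math. Applic.* **18**, 779–795 (1989).
2. A. Tamir, Rates of convergence of a one-dimensional search based on interpolating polynomials. *J. Optim. Theory Applic.* **27**, 187–203 (1979).
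3. P. Bjørstad and J. Nocedal, Analysis of a new algorithm for one-dimensional minimization. *Computing* **22**, 93–100 (1979).
4. J. Barzilai and A. Ben-Tal, Nonpolynomial and inverse interpolation for line search: synthesis and convergence rates. *SIAM J. numer. Analysis* **19**, 1263–1277 (1982).
5. C. Kirjner Neto and E. Polak, A secant method based on cubic interpolation for solving one dimensional optimization problems. Memorandum UCB/ERL M91/91, University of California, Berkeley (1991).
6. E. Isaacson and H. B. Keller, *Analysis of Numerical Methods*. Wiley, New York (1966).
7. C. Raffalli, Root isolation for analytic functions using cubic Hermite interpolation. Preprint, arXiv:2610.02934.
8. J. Wang, H. Chen and Y. Xia, Minimax-optimal root finding for monotone concave functions. Preprint, arXiv:2612.46638.
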